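# Optimal Conversion from Approximate to Gaussian, Pure and f-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit with finitely many runs cannot observe very rare events, so it supports at best an approximate $(\varepsilon,\delta)$ guarantee. The tradeoff curves tested by $f$-DP auditors also constrain arbitrarily rare events. We determine how much statistical power lies in this gap. Every $(1,\delta)$-DP mechanism with small $\delta$, on a universe of $k$ possible records, can be simulated by an $f$-DP mechanism for any nontrivial curve $f$. The sample size grows by an explicit factor that does not depend on the task or the output space. We prove that this factor is optimal for every $f$, up to a universal constant. It has order $\log(k)/\varepsilon'$ for pure $\varepsilon'$-DP and order $\mu^{-1}\sqrt{1+\log k/\log(1/\delta)}$ for $\mu$-Gaussian DP. In particular, Gaussian DP costs only a constant factor more than approximate DP once $\delta$ is polynomially small in the sample and universe sizes. The conversion uses a single testable property of the mechanism, for which we give a sequential auditor.

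## 1 Introduction

Differential Privacy (DP) comes in several strengths. Pure DP bounds the effect of one record on the probability of every event. Approximate DP exempts events of probability $\delta$. The framework of $f$-DP [8] describes these and other notions by a tradeoff curve $f$, and its central example is Gaussian DP (GDP). Anyone who specifies or checks a privacy guarantee needs to know how much the choice of curve matters.

**f-DP Auditing.** Auditors compare a claimed curve with the errors of an actual attack [1, 19]. Kutta, Dunsche, Wei and Zikas [16] made this comparison sequential. Given two adjacent databases and a classifier that witnesses a violation, their auditor stops after a nearly minimal number of runs. Their theory explains when a rejection occurs. It leaves open what follows when no attack produces one.

**The Unobserved Tail.** The curves defined in [16] satisfy $f(0)=1$, and no finite audit can confirm such a curve (see also [13]). A mechanism that publishes its input with probability $\delta$ violates all of them, yet the defect is invisible for about $1/\delta$ runs. This particular defect is easy to remove. Other mechanisms, such as propose-test-release [9], owe their accuracy to $\delta$. We therefore ask:

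> *How much more data is needed to do, under $f$-DP, everything that can be done under $(\varepsilon,\delta)$-DP?*

**Conversion Between Privacy Notions.** Answers are known in special settings, including local DP [6] and linear queries [11, 21, 25]. General purification methods need $\delta$ to be small relative to the size or dimension of the *output* space [15, 17]. General methods for reducing $\delta$ pass through stability notions and roughly square the sample size [3, 5]. To our knowledge, no general conversion to pure or Gaussian DP with a linear sample size was known. Section 4.2 gives a detailed comparison.

Our contributions are as follows.

1) We define a factor $\Lambda_f$ from the curve $f$ and prove that it answers the question:
   - a) every $(1,\delta)$-DP mechanism on $n$ records can be simulated by an $f$-DP mechanism on $O(\Lambda_f n)$ records (Theorem 3.2 a, b);
   - b) for every $f$, some task requires $\Omega(\Lambda_f n)$ records (Theorem 3.2 c).
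2) We obtain the optimal conversion rates to pure and Gaussian DP (Section 4.1). For records of $\ell$ bits, approximate DP saves at most a factor $O(\ell)$ over pure DP, on any statistical task.
3) We give a sequential auditor with a completeness guarantee (Theorem 3.4). On each database, either some attack makes it reject quickly, or the subsampled mechanism behaves almost like one fixed $f$-DP mechanism.

The results concern sample size. We do not claim that the converted mechanism or the optimal attack can be computed efficiently.

**Paper structure.** Section 2 fixes notation and defines $\Lambda_f$. Section 3 presents the conversion, the auditor and their guarantees. Section 4 evaluates $\Lambda_f$ on standard curves and discusses earlier work. The Appendix contains the proofs.

## 2 Background

### 2.1 f-Differential Privacy

Records belong to a finite universe $\mathcal X$ of size $k\ge2$. Outputs belong to an arbitrary measurable space $\mathcal Y$. We write $\mathrm{dist}$ for the Hamming distance between databases of equal size, and call databases at distance one *adjacent*. Total variation distance is denoted by $\mathrm{TV}$, and logarithms are natural.

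A *tradeoff curve* is a continuous, convex, non-increasing function $f:[0,1]\to[0,1]$ with $f(x)\le1-x$. Throughout, we put
$$g:=1-f.$$

**Definition 2.1 ($f$-DP).** A mechanism $\mathcal M$ is $f$-DP if, for all adjacent $D,D'$ and all events $O$,
$$\mathbb P(\mathcal M(D')\in O)\le g\big(\mathbb P(\mathcal M(D)\in O)\big).\tag{1}$$
It is $(\varepsilon,\delta)$-DP if (1) holds with $e^\varepsilon x+\delta$ in place of $g(x)$.

Since $g$ is concave, (1) extends to randomized classifiers, so this agrees with the definition in [8]. We assume that $f$ is *symmetric*: $f(\alpha)\le\beta$ holds exactly when $f(\beta)\le\alpha$. This loses no generality, because $f$-DP is equivalent to $\max\{f,f^{-1}\}$-DP [8]. We exclude the trivial curve $f(x)=1-x$.

### 2.2 Statistical tasks and subsampling

A *statistical task* consists of a family of distributions $P$ on $\mathcal X$ and a set of acceptable outputs for each $P$. A mechanism solves it with probability $\beta$ if, for every $P$ in the family, its output on i.i.d. records from $P$ is acceptable with probability at least $\beta$. Estimation, testing and learning all have this form.

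Let $\mathcal M$ take $n$ records. Shuffling its input preserves both privacy and the output law on i.i.d. data. We therefore assume that $\mathcal M$ ignores the order of its input.

For a *pool* $D\in\mathcal X^N$, the subsampled mechanism is
$$\mathcal M_N(D):=\mathcal M(D_I),\qquad I\text{ a uniformly random }n\text{-subset of }[N].$$
On i.i.d. data, $\mathcal M_N$ and $\mathcal M$ have the same output law. Suppose a mechanism is within total variation $\eta$ of $\mathcal M_N$ on every pool. It then solves every task that $\mathcal M$ solves, and loses at most $\eta$ in success probability.

### 2.3 Group privacy and the conversion factor

Iterating (1) shows that changing $r$ records can raise a probability from $x$ to at most $g^{\circ r}(x)$, where $g^{\circ r}$ is the $r$-fold composition.

**Definition 2.2 (Conversion factor).** For $K\ge4$ and an integer $m\ge1$, let
$$R_f(K):=\min\{r\ge1: g^{\circ r}(1/K)\ge1/2\},$$
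$$\Lambda_f(k,m):=\max\Big\{R_f(4),\ \frac{R_f\big((4k)^m\big)}{m}\Big\}.$$

The number $R_f(K)$ is finite and non-decreasing in $K$. It counts the records that an $f$-DP mechanism needs in order to single out one of $K$ alternatives.

**Example 2.3.** A group of $m$ records can encode one of about $k^m$ messages. With enough redundancy, a $(1,\delta)$-DP mechanism can release the message once $m$ is of order $\log(1/\delta)$. An $f$-DP mechanism needs about $R_f(k^m)$ records to do so. This explains the second term of $\Lambda_f$. The first term is the cost of choosing among four alternatives.

Our main result says that, up to a constant, no task separates the two notions more than these two do.

## 3 Methodology

### 3.1 Shortlist attacks

Fix positive integers $B$ and $m$, and put $L:=mB$. An attacker knows the pool $D$ and sees $Y=\mathcal M(D_I)$, but does not see $I$. The attacker names a shortlist $U=\phi(Y)\subseteq[N]$ with $|U|\le L$, hoping that it contains a sampled record. The score is
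$$V:=1-e^{|U|/B}\,\mathbf 1\{U\cap I=\emptyset\}.\tag{2}$$
A hit earns one and an empty list earns zero. A miss is penalized according to the length of the list.

**Definition 3.1 (Advantage).** $\mathrm{Adv}(D):=\max_\phi\mathbb E V$.

The optimal attack is explicit. Let $\psi(y\mid x)$, $x\in\mathcal X^n$, be densities of $\mathcal M(x)$ with respect to a common measure $\nu$. Define
$$F_U(y\mid D):=\mathbb E_I\big[\psi(y\mid D_I)\mathbf 1\{I\cap U=\emptyset\}\big],\qquad F:=F_\emptyset,$$
$$H(y\mid D):=\min_{|U|\le L}e^{|U|/B}F_U(y\mid D).$$
Here $F(\cdot\mid D)$ is the density of $\mathcal M_N(D)$, and $H\le F$. The best attack picks a minimizing $U$ for each $y$, so
$$\mathrm{Adv}(D)=1-\int H(y\mid D)\,d\nu(y).\tag{3}$$
We will repeatedly use that $F_U(y\mid D)$ does not depend on the records of $D$ in positions $U$.

### 3.2 Conversion scheme

Algorithm 1 first discards the part of the output law on which a shortlist attack profits. We call the remainder the *core*. It then takes an upper envelope of the cores of all pools within a random radius.

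---
**Algorithm 1: Envelope mechanism $\mathcal M^*$**

**Require:** pool $D\in\mathcal X^N$; integers $B,m$; fallback mass $b\in[0,1/2]$; a fixed $y_0\in\mathcal Y$; the radius law $J$ of Lemma A.3.

1. For every pool $D'$, define the core
$$C(y\mid D'):=H(y\mid D')\,\mathbf 1\{H(y\mid D')\ge F(y\mid D')/2\}.$$
2. For $r=0,1,\dots$, let $W_r(\cdot\mid D)$ be the sum of a point mass $b$ at $y_0$ and the measure with density
$$w_r(y\mid D):=\max_{\mathrm{dist}(D,D')\le r}e^{-\mathrm{dist}(D,D')/B}\,C(y\mid D').$$
3. Form the finite measure $G(\cdot\mid D):=\mathbb E_J\,W_J(\cdot\mid D)$.
4. **Return** a sample from $G(\cdot\mid D)/G(\mathcal Y\mid D)$.

---

The difficulty is to control the mass of the envelope, which is a maximum over up to $(Nk)^r$ pools. We show that up to radius $L$ the density $w_r$ stays below $F$. Beyond that radius, its mass is at most $(4k)^{3r/B}$. The reason is that a core is dominated by subsamples that use only $O(r/B)$ of the $r$ changed records. Thus a factor polynomial in $k$ is paid once per $B$ changes. When $B$ is of order $\Lambda_f$, the curve $f$ allows $J$ a tail light enough to offset this growth.

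The theorem has three parts. Part a) is the general conversion, part b) specializes it to the usual range of $\delta$, and part c) shows that b) is optimal. We have not optimized the constants.

**Theorem 3.2.** Let $f$ be a tradeoff curve as in Section 2.1, and let $|\mathcal X|=k$.

a) Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $n$ records. Let $1\le m\le n$ be an integer with $8n\delta e^m\le1$, and let
$$N\ge3100\,e^\varepsilon\Lambda_f(k,m)\,n.$$
Then there is an $f$-DP mechanism $\mathcal M^*$ on $N$ records such that, for every $D\in\mathcal X^N$,
$$\mathrm{TV}\big(\mathcal M^*(D),\mathcal M_N(D)\big)\le4n\delta e^m+(4k)^{-3m}.$$

For the next two parts, assume $0<\delta\le\min\{n^{-2},10^{-7}\}$ and put $d:=\lceil\log(1/\delta)\rceil$.

b) Suppose $d\le n$ and $N\ge12400\,e^\varepsilon\Lambda_f(k,d)\,n$. For every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ on $n$ records, some $f$-DP mechanism is within total variation $11\delta^{1/4}$ of $\mathcal M_N$ on every pool.

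c) Suppose $40d\le n$ and $k>400d^2$. There is a task on $\mathcal X$ that a $(1,\delta)$-DP mechanism solves with probability $0.99$ from $n$ records, while every $f$-DP mechanism that solves it with probability $3/4$ needs
$$N\ge\Lambda_f(k,d)\,n/320.$$

**Remark 3.3.** Parts b) and c) identify the worst-case ratio of sample sizes between $f$-DP and $(1,\delta)$-DP as $\Theta(\Lambda_f(k,d))$, with constants independent of $f,k,n$ and $\delta$. The total variation term affects only accuracy. The mechanism $\mathcal M^*$ satisfies (1) for all events, however rare.

For pure DP one may take $m=1$ in part a). It then suffices that $\delta$ is a small constant multiple of $1/n$.

### 3.3 Sequential auditing scheme

The proof of Theorem 3.2 uses approximate DP only to bound $\mathrm{Adv}$. The score (2) is observable, so this bound can be audited. Algorithm 2 does so by betting [24], and needs no sample size as input. A claimed curve $f_0$ implies $(\varepsilon,\delta)$-DP with $\delta=\sup_x\{1-f_0(x)-e^\varepsilon x\}$. A rejection of that pair therefore also refutes $f_0$.

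---
**Algorithm 2: Shortlist audit**

**Require:** blackbox access to $\mathcal M$; claim $(\varepsilon,\delta)$; level $\gamma\in(0,1)$; integers $B,m,N$.

1. Set $\xi_0:=2n\delta e^m$.
2. **For** $t=1,2,\dots$:
   - Choose a pool $D$ and an attack $\phi$, using earlier runs only.
   - Draw a fresh $I$, run $\mathcal M(D_I)$, and compute the score $V_t$ in (2).
   - Set $\displaystyle S_t:=\sum_{j\ge1}\frac1{j(j+1)}\prod_{s\le t}\big(1+2^{-j}e^{-m}(V_s-\xi_0)\big)$.
   - **If** $S_t\ge1/\gamma$, reject the claim and stop at time $\tau:=t$.

---

**Theorem 3.4.** Let $\mathcal M$ be any mechanism on $n$ records. Suppose $m\le n$, $\xi_0\le1/4$ and $N\ge n+2e^\varepsilon nB$.

a) (Validity.) If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $\mathbb P(\tau<\infty)\le\gamma$.

b) (Detection.) If the audit uses a fixed pool and attack with $\mathbb EV=\xi_0+\Delta$, where $\Delta>0$, then
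$$\mathbb E\tau\le\frac{16e^m}{\Delta^2}\Big(1+\log\frac1\gamma+2\log\log_2\frac{16}\Delta\Big).$$

c) (Completeness.) Let $\eta\in(0,1/2]$ and $B\ge750\,\Lambda_f(k,m)/\eta$. There is one $f$-DP mechanism $\mathcal M^*$ such that, for every pool $D$,
$$\mathrm{TV}\big(\mathcal M^*(D),\mathcal M_N(D)\big)\le2\,\mathrm{Adv}(D)+\eta+(4k)^{-3m}.$$

**Remark 3.5.** Part c) makes no privacy assumption on $\mathcal M$. For fixed $\eta$ and $\gamma$, every pool falls into one of two cases. Either the optimal attack leads to rejection after $O(e^m)$ runs in expectation, or $\mathcal M_N(D)$ is within $2\xi_0+3\eta+(4k)^{-3m}$ of $\mathcal M^*(D)$.

An audit of length $t$ thus corresponds to $m\approx\log t$, and the part of the curve that it leaves unobserved costs a factor of order $\Lambda_f(k,\log t)$ in data. By Section 4.1, this factor decreases with $t$ for Gaussian curves and keeps its order for pure DP. The conclusion refers to the optimal attack. The failure of a weak attack certifies nothing.

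## 4 Benchmarks

### 4.1 Standard tradeoff curves

We evaluate $\Lambda_f$ for target parameters $0<\mu,\varepsilon'\le1$ and $0<\delta'\le\varepsilon'/4$. The symbol $\asymp$ hides universal constants.

**Gaussian.** Here $g^{\circ r}(x)=\Phi(\Phi^{-1}(x)+r\mu)$, where $\Phi$ is the standard normal distribution function. Hence $R_f(K)=\lceil\Phi^{-1}(1-1/K)/\mu\rceil\asymp\sqrt{\log K}/\mu$.

**Laplace.** The same formula with the Laplace distribution function gives $R_f(K)=\lceil\log(K/2)/\mu\rceil$.

**Pure and approximate DP.** For $x\le1/2$, the $(\varepsilon',\delta')$ curve satisfies $g(x)-x\asymp\varepsilon'x+\delta'$. Each step therefore multiplies $x+\delta'/\varepsilon'$ by $1+\Theta(\varepsilon')$. This gives $R_f(K)\asymp\log(\min\{K,\varepsilon'/\delta'\})/\varepsilon'$, and $R_f(K)\asymp\log(K)/\varepsilon'$ when $\delta'=0$.

| Target guarantee | Optimal factor $N/n$, up to constants |
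|---|---|
| $\mu$-GDP | $\dfrac1\mu\sqrt{1+\dfrac{\log k}{\log(1/\delta)}}$ |
| Laplace curve with shift $\mu$ | $\dfrac{\log k}{\mu}$ |
| pure $\varepsilon'$-DP | $\dfrac{\log k}{\varepsilon'}$ |
| $(\varepsilon',\delta')$-DP | $\dfrac1{\varepsilon'}\Big(1+\min\Big\{\log k,\dfrac{\log(\varepsilon'/\delta')}{\log(1/\delta)}\Big\}\Big)$ |

*Table 1: Cost of converting from $(1,\delta)$-DP, in the range of Theorem 3.2 c).*

If $\delta\le1/k$, the first row is $O(1/\mu)$. Since $\mu$-GDP implies $(\mu^2/2)$-zero-concentrated DP, the same upper bound holds for that notion.

### 4.2 Comparison to Prior Work

**General conversions.** Bun et al. [5] reduce $\delta$ for tasks with a finite output space, at a near-quadratic cost in sample size. Blanc, Pires and Pitassi [3] use that conversion to prove polynomial equivalences between privacy notions. Mixing with a uniform output gives pure DP once $\delta\lesssim1/|\mathcal Y|$ [15], and Lin et al. [17] treat continuous outputs with $\delta$ exponentially small in the dimension.

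Combining [5] and [15] gives pure DP with roughly $n^2\log|\mathcal Y|$ records, up to further logarithms. Theorem 3.2 needs $O(n\log k)$ records for any output space, and it preserves the whole output distribution up to the stated error.

**Special settings.** Bun, Nelson and Stemmer [6] remove $\delta$ from non-interactive local protocols. Nikolov, Talwar and Zhang [21] bound the gap between pure and approximate DP for linear queries by polylogarithmic factors. Fitzsimons [11] and Zou [25] attain the conjectured pure-DP rate for query release. These results exploit the structure of their problems and can be sharper there than a general conversion.

**Techniques.** Envelopes of densities were used by Borgs et al. [4] to extend pure-DP mechanisms. Fitzsimons [11] applied a discounted upper envelope to one particular mechanism. Interleaved families indexed by a radius appear in [10, 18], stability of a subsampled mechanism under deletions in [12], and noise laws built by iterating a tradeoff curve in [2].

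Lemma A.1 adapts the counting arguments of one-run auditing [19, 22]. The lower bound combines packing [7, 14] with stability-based release [9, 23]. The main new steps are the two-scale mass bound for an arbitrary subsampled mechanism (Lemma A.2) and its conversion into an arbitrary tradeoff curve (Lemma A.3).

## Ethical Considerations

The $f$-DP guarantees in this paper apply to $\mathcal M^*$. A deployed mechanism that is close to $\mathcal M^*$ in total variation can still leak on rare events. Theorem 3.4 should not be used to advertise such a mechanism as $f$-DP.

## References

[1] Ö. Askin et al. General-purpose $f$-DP estimation and auditing in a black-box setting. USENIX Security, 2025.

[2] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Annals of Statistics, 2023.

[3] G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876.

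[4] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.

[5] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[6] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.

[7] A. De. Lower bounds in differential privacy. TCC, 2012.

[8] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[9] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[10] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS, 2022.

[11] J. Fitzsimons. Preprint on pure-DP statistical query release, 2026, as described in [25].

[12] B. Ghazi et al. User-level differential privacy with few examples per user. NeurIPS, 2023.

[13] A. Gilbert, A. McMillan. Property testing for differential privacy. arXiv:1806.06427.

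[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[15] Y. Huang, C. Canonne. Lemmas of differential privacy. arXiv:2211.11189.

[16] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518.

[17] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

[18] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[19] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. ICML, 2025.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[21] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

[22] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

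[23] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.

[24] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.

[25] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Proofs and Technical Details

In Sections A.1–A.4 we write $L=mB$ and $K=(4k)^m\ge8$. The total mass of a measure $W$ is denoted by $\|W\|$.

### A.1 Approximate DP bounds the advantage

**Lemma A.1.** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, $m\le n$ and $N\ge n+2e^\varepsilon nB$. Then $\mathrm{Adv}(D)\le2n\delta e^m$ for every pool $D$.

*Proof.* Fix $D$ and an attack $\phi$. For $U=\phi(\mathcal M(D_I))$, put
$$a_{u,w}:=\mathbb P(|U|=u,\ |U\cap I|=w).$$
Given $I$, draw $i\in I$ and $j\notin I$ independently and uniformly. Let $I'=(I\setminus\{i\})\cup\{j\}$. Then $(I',j,i)$ has the same law as $(I,i,j)$.

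For a set $\mathcal S$ of pairs $(u,w)$, define
$$O:=\big\{y:\ i\in\phi(y),\ j\notin\phi(y),\ \big(|\phi(y)|,\,|\phi(y)\cap(I\setminus\{i\})|\big)\in\mathcal S\big\}.$$
The inputs $D_I$ and $D_{I'}$ differ in at most one record. Applying DP conditionally on $(I,i,j)$ and averaging gives
$$\mathbb P(\mathcal M(D_I)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(D_{I'})\in O)+\delta.$$

On the left, condition on $I$ and the output. If $|U\cap I|=w+1$, then $i\in U$ has probability $(w+1)/n$. Independently, $j\notin U$ has probability at least $1-L/(N-n)\ge1/2$.

On the right, the event forces the shortlist to meet $I'$ in exactly $w$ positions. Given $I'$ and the output, $i$ is uniform outside $I'$, so it lies in a list of length $u$ with probability at most $u/(N-n)$. Hence
$$\sum_{\mathcal S}\frac{w+1}{2n}\,a_{u,w+1}\le\sum_{\mathcal S}\frac{e^\varepsilon u}{N-n}\,a_{u,w}+\delta.$$

Let $c_{u,w}$ be the positive part of $(w+1)a_{u,w+1}-(u/B)a_{u,w}$. Take $\mathcal S=\{c_{u,w}>0\}$, multiply by $2n$, and use $2e^\varepsilon n/(N-n)\le1/B$. This yields
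$$\sum_{u,w}c_{u,w}\le2n\delta.$$

Fix $u$ and put $x=u/B\le m$. Since $a_{u,w+1}\le\frac{x}{w+1}a_{u,w}+c_{u,w}$, induction on $w$ gives
$$a_{u,w}\le a_{u,0}\frac{x^w}{w!}+\sum_{v<w}c_{u,v}\frac{x^{w-1-v}}{(w-1-v)!}.$$
Summing over $w$ and then over $u$, we obtain
$$1\le\sum_ue^{u/B}a_{u,0}+2n\delta e^m.$$
The sum on the right equals $1-\mathbb EV$. ∎

### A.2 The mass of the envelopes

**Lemma A.2.** Let $\mathcal M$ be arbitrary and $N\ge n+nB$. For all pools $D$ and all $D'$ adjacent to $D$, the measures in Algorithm 1 satisfy:

- **W1)** $W_r(\cdot\mid D)\le W_{r+1}(\cdot\mid D)$ and $W_r(\cdot\mid D')\le e^{1/B}W_{r+1}(\cdot\mid D)$;
- **W2)** $\|W_r(\cdot\mid D)\|\le1+b$ for $r\le L$;
- **W3)** $\|W_r(\cdot\mid D)\|\le K^{3r/L}$ for $r>L$.

*Proof.* W1) follows from the definition of $w_r$ and the triangle inequality.

For the other claims, let $D''$ differ from $D$ exactly on a set $U$ of size $s\le r$. We bound its contribution $e^{-s/B}C(y\mid D'')$ to $w_r(y\mid D)$.

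*Case $s\le L$.* The set $U$ is admissible in the definition of $H$, so
$$e^{-s/B}C(y\mid D'')\le F_U(y\mid D'')=F_U(y\mid D)\le F(y\mid D).\tag{4}$$
This proves W2).

*Case $s>L$.* We may assume $C(y\mid D'')>0$, so that $H(y\mid D'')\ge F(y\mid D'')/2$. Every $L$-subset $U'$ of $U$ then satisfies
$$F_{U'}(y\mid D'')\ge\tfrac12e^{-m}F(y\mid D'').$$
Average this inequality over a uniformly random $U'$. If $|I\cap U|=w$, then $U'$ misses $I$ with probability at most $(1-w/s)^L\le e^{-wL/s}$. For $w>3s/B$, this is at most $e^{-3m}\le e^{-m}/4$. Therefore
$$\tfrac12e^{-m}F(y\mid D'')\le\mathbb E_I\big[\psi(y\mid D''_I)\mathbf 1\{|I\cap U|\le3s/B\}\big]+\tfrac14e^{-m}F(y\mid D'').$$
Since $C\le F$ and $e^{-s/B}\le e^{-m}$, it follows that
$$e^{-s/B}C(y\mid D'')\le4\sum_{w\le\min\{n,\,3r/B\}}\mathbb E_I\big[\psi(y\mid D''_I)\mathbf 1\{|I\cap U|=w\}\big].\tag{5}$$

A set $I$ with $|I\cap U|=w$ consists of $w$ positions in $U$ and a set $I_0$ of $n-w$ positions on which $D''=D$. There are at most $r^w/w!$ choices for the first part, and the records there form an element of $\mathcal X^w$. The $w$-th expectation in (5) is thus at most
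$$\Gamma_w(y):=\binom Nn^{-1}\frac{r^w}{w!}\sum_{x\in\mathcal X^w}\ \sum_{I_0\subseteq[N],\,|I_0|=n-w}\psi(y\mid D_{I_0},x).$$
This function does not depend on $D''$. Its integral is
$$\int\Gamma_w\,d\nu=\frac{(rk)^w}{w!}\,\frac{\binom N{n-w}}{\binom Nn}\le\frac{(rk)^w}{w!}\Big(\frac n{N-n}\Big)^w\le k^w\frac{(r/B)^w}{w!}.$$

By (4) and (5), $w_r\le F+4\sum_w\Gamma_w$, with $w$ in the same range as in (5). For $r>L$ we have $r/B\ge1$, and so
$$\|W_r(\cdot\mid D)\|\le b+1+4(ek^3)^{r/B}\le6(ek^3)^{r/B}\le(4k)^{3r/B}=K^{3r/L}.\qquad∎$$

### A.3 The random radius

**Lemma A.3.** Let $z\in(0,1/2]$ and $B\ge750\Lambda_f(k,m)/z$. Suppose W1)–W3) hold and $\|W_0(\cdot\mid D)\|\ge z$ for all $D$. There is a random integer $J\ge0$, whose law depends only on $f,K,z$, such that
$$\mathbb E\big[\|W_J(\cdot\mid D)\|\,\mathbf 1\{J>L\}\big]\le K^{-3}\quad\text{for all }D,\tag{6}$$
and Algorithm 1 is $f$-DP.

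*Proof.* Put $R:=R_f(K)$, $A:=\lceil60/z\rceil$ and $r_0:=3AR$. Since $12A\le750/z$, the assumption on $B$ gives
$$B\ge12A\,R_f(4),\qquad L\ge12AR=4r_0.\tag{7}$$

*Step 1: the increments allowed by $f$.* For $x\ge0$, let
$$h(x):=\max_{0\le t\le\min\{x,1\}}\big(g(t)-t\big).$$
The function $g(t)-t$ is concave and nonnegative. Hence $h$ is concave, nonnegative and non-decreasing, and $h(x)/x$ is non-increasing. With $\kappa:=\log(K/2)/R$, we claim:

- **H1)** $h(x)\le2(g(x)-x)$ for $x\le1/2$;
- **H2)** $h(1/2)\ge1/(4R_f(4))\ge1/(4R)$;
- **H3)** $h(x)\ge(e^\kappa-1)x$ for $x\le1/K$.

For H1), let $t\le x\le1/2$. Concavity on $[t,1]$ gives $g(x)-x\ge\frac{1-x}{1-t}(g(t)-t)\ge\frac12(g(t)-t)$.

For H2), the iterates of $g$ started at $1/4$ first reach $1/2$ after $R_f(4)$ steps. One of these steps gains at least $1/(4R_f(4))$, and it starts below $1/2$.

For H3), the iterates started at $1/K$ grow by a factor of at least $K/2$ in $R$ steps. So $g(t)\ge e^\kappa t$ for some $t\ge1/K$. The claim follows because $h(x)/x$ is non-increasing.

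*Step 2: the law of $J$.* Define
$$v_0:=1/K,\qquad v_{j+1}:=\min\{1,\ v_j+h(v_j)/A\}.$$
As $h$ is non-decreasing, $v_{j+A}\ge\min\{1,v_j+h(v_j)\}\ge g(v_j)$. Thus $v_{AR}\ge1/2$. By H2), each later step gains at least $1/(4AR)$ until the value one is reached. Hence $v_{r_0}=1$.

Let $J$ have survival function
$$\sigma(r):=\mathbb P(J\ge r):=\begin{cases}v_{r_0-r},&0\le r\le r_0,\\ K^{-1}e^{-\kappa(r-r_0)/A},&r\ge r_0,\end{cases}$$
and set $\sigma(-1):=1$. For $r>r_0$, convexity of the exponential gives
$$\sigma(r-1)-\sigma(r)=(e^{\kappa/A}-1)\sigma(r)\le(e^\kappa-1)\sigma(r)/A.\tag{8}$$
Together with H3) and the definition of $v_j$, this shows
$$\sigma(r-1)-\sigma(r)\le h(\sigma(r))/A\quad\text{for all }r\ge0.\tag{9}$$

Since $K\ge8$, we have $\sigma(ir_0)=K^{-1}(K/2)^{-3(i-1)}\le K^{1-2i}$ for $i\ge1$. By W3) and (7), the left side of (6) is at most
$$\sum_{i\ge4}\sigma(ir_0)K^{3(i+1)/4}\le\sum_{i\ge4}K^{(7-5i)/4}=\frac{K^{-13/4}}{1-K^{-5/4}}\le K^{-3}.$$
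This proves (6). With W1) and W2), it also gives
$$z\le\|G(\cdot\mid D)\|\le1+b+K^{-3}\le3.\tag{10}$$

*Step 3: adjacent pools, before normalization.* Fix adjacent $D,D'$ and an event $O$. Let $a_r:=W_r(O\mid D)-W_{r-1}(O\mid D)\ge0$, where $W_{-1}:=0$. Then
$$x:=G(O\mid D)=\sum_ra_r\sigma(r),\qquad G(O\mid D')\le e^{1/B}\sum_ra_r\sigma(r-1),$$
where the inequality uses W1). We bound the difference of the two sums separately for $r\le L$ and $r>L$.

By W2), the weights $a_r/2$ with $r\le L$ sum to at most one. Place the remaining weight at the point zero, where $h\ge0$. Then (9) and Jensen's inequality give
$$\sum_{r\le L}a_r\big(\sigma(r-1)-\sigma(r)\big)\le\frac1A\sum_{r\le L}a_rh(\sigma(r))\le\frac2Ah(x/2)\le\frac2Ah(x).$$

Next, put $x':=\sum_{r>L}a_r\sigma(r)\le x$. This number equals $\mathbb E[(W_J-W_L)(O\mid D)\mathbf 1\{J>L\}]$, so $x'\le1/K$ by (6). From (8) and H3),
$$\sum_{r>L}a_r\big(\sigma(r-1)-\sigma(r)\big)\le\frac{(e^\kappa-1)x'}A\le\frac{h(x')}A\le\frac{h(x)}A.$$

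Consequently $G(O\mid D')\le e^{1/B}(x+3h(x)/A)$. Since $x\le3$, H2) and (7) give
$$h(x)\ge\frac x3\,h(3)\ge\frac x{12R_f(4)}\ge\frac{Ax}B.$$
As $B\ge12$, we have $e^{1/B}\le1.1$ and $e^{1/B}-1\le1.1/B$. Combining these bounds,
$$G(O\mid D')\le G(O\mid D)+\frac5A\,h\big(G(O\mid D)\big).\tag{11}$$

*Step 4: normalization.* Let $Z,Z'$ be the masses of $G(\cdot\mid D)$ and $G(\cdot\mid D')$. Let $P,Q$ be the corresponding normalized measures, and put $\alpha=P(O)$. Then
$$Q(O)-\alpha=\frac{G(O\mid D')-G(O\mid D)}{Z'}+\alpha\,\frac{Z-Z'}{Z'}.$$
Apply (11) to the first term. For the second term, apply (11) to the event $\mathcal Y$ with the pools exchanged. Using (10) and the monotonicity of $h(x)$ and $h(x)/x$, we get
$$Q(O)-\alpha\le\frac5{Az}\big(h(3\alpha)+\alpha h(3)\big)\le\frac{30}{Az}h(\alpha)\le\frac{h(\alpha)}2.$$
If $\alpha\le1/2$, H1) now gives $Q(O)\le g(\alpha)$.

Let $\alpha>1/2$. If $Q(O)\le\alpha$, then (1) holds because $g(\alpha)\ge\alpha$. Otherwise $Q(O^c)<1/2$. The case already proved, with the pools exchanged, gives $1-\alpha\le g(Q(O^c))$, that is, $f(Q(O^c))\le\alpha$. By symmetry of $f$, we have $f(\alpha)\le Q(O^c)$, which is (1). ∎

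### A.4 Proof of Theorem 3.2 a) and b)

We first record the accuracy of Algorithm 1.

**Lemma A.4.** Let $z\in(0,1/2]$, $B\ge750\Lambda_f(k,m)/z$ and $N\ge n+nB$. Suppose that $b+\max\{0,1-2\mathrm{Adv}(D)\}\ge z$ for all $D$. Then $\mathcal M^*$ is $f$-DP, and for all $D$,
$$\mathrm{TV}\big(\mathcal M^*(D),\mathcal M_N(D)\big)\le2\,\mathrm{Adv}(D)+b+K^{-3}.$$

*Proof.* Pointwise, $F-C\le2(F-H)$. By (3), the core has mass
$$c:=\int C(y\mid D)\,d\nu(y)\ge1-2\mathrm{Adv}(D).$$
Thus $\|W_0(\cdot\mid D)\|=b+c\ge z$, and Lemmas A.2 and A.3 give privacy.

Put $Z_1:=1+b+K^{-3}$. We have $C\le F$ and $C\le w_r$ for every $r$. By (10), both $\mathcal M_N(D)$ and $\mathcal M^*(D)$ dominate the measure with density $C(\cdot\mid D)/Z_1$. Their total variation distance is therefore at most
$$1-c/Z_1\le(1-c)+(Z_1-1).\qquad∎$$

*Part a).* Take $B=\lceil1500\Lambda_f(k,m)\rceil$, $b=0$ and $z=1/2$. Since $\Lambda_f\ge1$, the assumption on $N$ implies $N\ge n+2e^\varepsilon nB$. Lemma A.1 gives $\mathrm{Adv}(D)\le2n\delta e^m\le1/4$ for all $D$. Lemma A.4 proves the claim.

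*Part b).* Take $m=\lceil d/4\rceil$. Then $m\le1+\frac14\log(1/\delta)$ and $n\delta\le\delta^{1/2}$, so $n\delta e^m\le e\delta^{1/4}\le1/8$. Monotonicity of $R_f$ gives $\Lambda_f(k,m)\le4\Lambda_f(k,d)$. Part a) therefore applies, with error at most
$$4e\delta^{1/4}+8^{-3d/4}\le4e\delta^{1/4}+\delta\le11\delta^{1/4}.\qquad∎$$

### A.5 Proof of Theorem 3.2 c)

Reserve a null record $*\in\mathcal X$. We use tasks in which the data follow
$$P_\theta=(1-\rho)\,(\text{point mass at }*)+\rho\,Q_\theta,$$
and the mechanism must output the index $\theta$. The index has $K_0\ge4$ possible values.

*A lower bound under $f$-DP.* Suppose an $f$-DP mechanism solves such a task with probability $3/4$ from $N$ records. On the all-null database, some $\theta$ is output with probability at most $1/K_0$. By group privacy, this $\theta$ has probability below $1/2$ on every database with fewer than $R_f(K_0)$ non-null records. Under $P_\theta$, Markov's inequality gives
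$$\frac34\le\frac12+\frac12\cdot\frac{N\rho}{R_f(K_0)},\qquad\text{so}\qquad N\ge\frac{R_f(K_0)}{2\rho}.\tag{12}$$

*First task.* Let $Q_\theta$ be the point mass at one of four non-null records, and let $\rho=20/n$. Output each candidate with probability proportional to $e^{c/2}$, where $c$ is its number of occurrences. This exponential mechanism is $(1,0)$-DP [20]. Its failure probability is at most
$$3\big(1-\rho(1-e^{-1/2})\big)^n\le3e^{-7}<0.01.$$
By (12), $f$-DP requires $N\ge nR_f(4)/40$.

*Second task.* Note that $d\ge17$. By Bertrand's postulate, there is a prime $p$ with $\frac12\sqrt{k-1}<p\le\sqrt{k-1}$. Then $p>10d$ and $4k\le p^3$. Embed $\mathbb F_p^2$ in $\mathcal X\setminus\{*\}$. Let $\theta$ range over the $p^d$ polynomials of degree less than $d$ over $\mathbb F_p$. Let $Q_\theta$ be uniform on the graph of $\theta$, and put $\rho=40d/n\le1$.

Let $q(D)$ be the polynomial whose graph contains the most distinct records of $D$, with ties broken in a fixed order. Let $s(D)$ be the largest $r\le n$ such that $q$ is constant on the Hamming ball of radius $r$ around $D$. The mechanism releases $q(D)$ if $s(D)+\mathrm{Lap}(1)>d$, and otherwise reports failure.

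This mechanism is $(1,\delta)$-DP. If adjacent databases have the same value of $q$, their values of $s$ differ by at most one, and the Laplace noise gives the guarantee. Otherwise $s=0$ for both, and both report failure with probability $1-e^{-d}/2\ge1-\delta/2$.

For accuracy, suppose the sample contains at least $5d$ distinct points of the graph of $\theta$. After any $2d$ changes, that graph still contains at least $3d$ distinct records. Any other graph contains at most $(d-1)+2d$. Hence $q(D)=\theta$ and $s(D)\ge2d$, so $\theta$ is released with probability at least $1-e^{-d}/2$.

Until $5d$ distinct points have appeared, each draw yields a new one with probability at least $\rho/2$. By Chebyshev's inequality, fewer than $5d$ appear with probability at most
$$\mathbb P\big(\mathrm{Bin}(n,20d/n)<5d\big)\le\frac{20d}{(15d)^2}<0.006.$$
The mechanism therefore succeeds with probability at least $0.99$. By (12), $f$-DP requires $N\ge nR_f(p^d)/(80d)$.

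It remains to compare $R_f(p^d)$ with $R_f((4k)^d)$. Put $K_0=p^d$ and $R=R_f(K_0)$. The function $g^{\circ R}$ is concave, nonnegative and non-decreasing, so $g^{\circ R}(x)\ge K_0x/2$ for $x\le1/K_0$. Applying this four times from $x=8/K_0^4$ shows that $R_f(K_0^4/8)\le4R$. Since $(4k)^d\le K_0^3\le K_0^4/8$, the second task requires
$$N\ge\frac{n\,R_f((4k)^d)}{320\,d}.$$
Choosing the task that corresponds to the larger term in $\Lambda_f(k,d)$ completes the proof. ∎

### A.6 Proof of Theorem 3.4

Put $X_t:=V_t-\xi_0\in[-e^m,1]$ and $\lambda_j:=2^{-j}e^{-m}$. Then $|\lambda_jX_t|\le1/2$.

*Part a).* By Lemma A.1, $X_t$ has non-positive mean given the earlier runs. Thus $S_t$ is a nonnegative supermartingale with $S_0=1$. By Ville's inequality, it reaches $1/\gamma$ with probability at most $\gamma$.

*Part b).* The variables $X_t$ are i.i.d. with mean $\Delta\le1$. Write $X_t=(1-\xi_0)-(1-V_t)$. The variable $1-V_t$ lies in $[0,e^m]$ and has mean at most one. Hence $\mathbb EX_t^2\le1+e^m\le2e^m$.

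Choose $j$ with $\Delta/8<2^{-j}\le\Delta/4$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\mathbb E\log(1+\lambda_jX_t)\ge\lambda_j\Delta-2\lambda_j^2e^m\ge\frac{\lambda_j\Delta}2\ge\frac{\Delta^2}{16e^m}.$$
The audit has stopped by the time the random walk $\sum_{s\le t}\log(1+\lambda_jX_s)$ reaches $\log(j(j+1)/\gamma)$. The increments of this walk are bounded by one in absolute value, so Wald's identity gives
$$\mathbb E\tau\le\frac{16e^m}{\Delta^2}\Big(1+\log\frac{j(j+1)}\gamma\Big).$$
The claim follows from $j+1<\log_2(16/\Delta)$.

*Part c).* Apply Lemma A.4 with $b=z=\eta$. ∎
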